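\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ln}{{\mathrm{L}^2(\mu_n)}}
\newcommand{\tD}{\widetilde{\Delta}_n}
\newcommand{\tL}{\widetilde{L}}

\title{Linear-Size Sparsifiers for the Poly-Laplacian on Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
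The consistency theory of the graph poly-Laplacian $\Delta_n^s$ requires random geometric graphs whose degrees grow like a power of the sample size $n$.
We ask how many of the edges are needed to reproduce the energy $\langle\Delta_n^su,u\rangle$ for all functions $u$.
Spectral sparsification settles only the case $s=1$, and for $s\geq3$ some graphs require order $n^2$ edges.
We prove that, for every $s\geq1$, the random geometric graph of radius $\eps\gtrsim(\log(n)/n)^{1/d}$ on the torus has, with high probability, a reweighted subgraph with $O(n\min\{\delta^{-2},n\eps^d\})$ edges that preserves this energy up to a factor $e^{\pm\delta}$.
This size is optimal.
Consequently, a subgraph of bounded average degree has almost the same regression risk as the full graph, for every signal and every regularisation parameter, and its poly-Laplacian inherits the known rate of consistency.
For any graph satisfying volume doubling and a Poincar\'e inequality, we show that $O(n(\delta^{-2}+\log\log n))$ edges suffice at every order.
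\end{abstract}

\section{Introduction}\label{sec:Intro}

Powers of the graph Laplacian give a way to carry smoothing splines over to point clouds~\cite{ZB,DSST}.
From feature vectors $\{x_i\}_{i=1}^n$ and noisy labels $y_i=g(x_i)+\xi_i$, one estimates $g$ by the minimiser $u^*_{n,\tau}$ of
\begin{equation}\label{eq:Energy}
\frac1n\sum_{i=1}^n|u(x_i)-y_i|^2+\tau\langle\Delta_n^su,u\rangle_\Ln,
\end{equation}
where $\Delta_n$ is the Laplacian of the graph that joins points at distance less than $\eps$.
Garc\'ia Trillos, Murray and Thorpe~\cite{GMT} prove rates of convergence for $u^*_{n,\tau}$, and show that $\Delta_n^s$ is consistent with its continuum counterpart.
Their estimates hold with high probability when $n\eps^{d+4s}\gg\log n$.
Each vertex then has more than $n^{\frac{4s}{d+4s}}$ neighbours, and the exponent tends to one as the order grows.
The bounds on the same energy in~\cite{GBT} also need polynomially large degrees when $s\geq2$.
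This leads to our question: \emph{how many edges can be deleted, and the others reweighted, without changing the regulariser in~\eqref{eq:Energy}?}
\medskip

For $s=1$ this is the problem of spectral sparsification~\cite{ST,SS}.
By the theorem of Batson, Spielman and Srivastava~\cite{BSS}, $O(n/\delta^2)$ edges preserve the Dirichlet energy of any graph with relative error $\delta$.
Reis and Rothvoss~\cite{RR} reproved this through discrepancy theory, and their approach allows linear constraints on the weights~\cite{JRT,LWZ}.
The effect of sparsification on~\eqref{eq:Energy} with $s=1$ is studied in~\cite{SWT}.

These results do not pass to higher powers, because $t\mapsto t^s$ is not operator monotone for $s>1$.
A small change of the weights moves a small part of each low eigenvector to the top of the spectrum, where the regulariser magnifies its energy by $\eps^{-2s}$.
A direct application of~\cite{BSS} compensates for this with a factor $\eps^{-2(s-1)}$ in the number of edges, see Remark~\ref{rem:BlackBox}.
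Stronger notions of sparsification in the literature have other aims.
Unit-circle approximation~\cite{AKM} preserves $I-P^k$, where $P$ is the random walk matrix, and this operator vanishes only to first order at the bottom of the spectrum.
The sparsifiers in~\cite{BST} preserve the first $k$ eigenpairs exactly, but do not approximate the others, and a dimension count there suggests that about $nk$ edges are generically required.
\medskip

We show that on geometric graphs every order can be preserved with $O(n/\delta^2)$ edges, as if $s$ were equal to one.
The reason is a local approximation theorem.
Near each vertex there is a space of \emph{bounded dimension} that approximates every function $u$, with an error controlled by $(\eps^2\Delta_n)^pu$.
These spaces depend on the sample, and they play the part of Taylor polynomials.
We ask the sparse Laplacian to agree with $\Delta_n$ on them, which costs $O(n)$ linear constraints.

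Several ingredients of the argument come from other areas.
Exactness on polynomials is how sparse positive stencils are chosen in meshfree methods~\cite{Seibold}.
Colding and Minicozzi~\cite{CM} and Kleiner~\cite{Kleiner} combined Poincar\'e and Caccioppoli inequalities to bound the dimension of spaces of harmonic functions, and our determinant argument is modelled on Kleiner's.
The same pair of inequalities gives local approximation spaces in numerical analysis~\cite{BH,BL}, with a dimension that is polylogarithmic in the accuracy.
To reach bounded dimension we use a blow-up argument in the manner of Avellaneda and Lin~\cite{AL} and Simon~\cite{Simon}, with a non-integer growth rate as in the theory of weighted Sobolev spaces~\cite{McOwen}.
The resulting estimate is related to the large-scale regularity theory for Poisson point clouds~\cite{AV}, although we do not use that theory.

\subsection{Geometric Graphs}\label{subsec:Geom}

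We work in the model of~\cite{GMT}, except that the density need only be continuous.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \textbf{Domain:} $\Omega=\R^d/\mathbb{Z}^d$, with distance $|x-y|$.
\item\label{A2} \textbf{Sample:} $x_1,\dots,x_n$ are independent with law $\mu$, which has a continuous and strictly positive density $\rho$.
\item\label{A3} \textbf{Weights:} $W_{i,i}=0$ and $W_{i,j}=\eps^{-d}\eta(|x_i-x_j|/\eps)$ for $i\neq j$. The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, exceeds $\frac12$ on $[0,\frac12]$ and vanishes on $[1,\infty)$.
\end{enumerate}
We write $\mu_n$ for the empirical measure and
\begin{equation}\label{eq:Deltan}
\Delta_nu(x_i)=\frac{2}{n\eps^2}\sum_{j=1}^nW_{i,j}\big(u(x_i)-u(x_j)\big).
\end{equation}
A \emph{reweighted subgraph} is given by symmetric weights $\widetilde W_{i,j}\geq0$ that vanish whenever $W_{i,j}=0$.
Its Laplacian $\tD$ is defined by~\eqref{eq:Deltan} with $\widetilde W$ in place of $W$.
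We call it a \emph{$\delta$-sparsifier of order $s$} if, as quadratic forms,
\begin{equation}\label{eq:Sparsifier}
e^{-\delta}\Delta_n^s\preceq\tD^s\preceq e^{\delta}\Delta_n^s.
\end{equation}
We use the same terms for any weighted graph.
The L\"owner--Heinz inequality states that $0\preceq A\preceq B$ implies $A^t\preceq B^t$ for $0<t\leq1$.
So a $\delta$-sparsifier of order $s$ is also one of every order in $(0,s]$.

\subsection{Doubling Graphs}\label{subsec:Doubling}

Much of the proof applies to a larger class of graphs.
Let $(V,\dist)$ be a metric space with $n\geq3$ points and closed balls $B(a,R)$.
Let $w_{xy}\geq0$ be symmetric weights with $w_{xx}=0$.
For $u:V\to\R$ and $B\subset V$ set
\[ Lu(x)=\sum_{y\in V}w_{xy}(u(x)-u(y)),\qquad \|u\|_B^2=\sum_{x\in B}u(x)^2,\qquad \cD_B(u)=\sum_{x,y\in B}w_{xy}(u(x)-u(y))^2. \]
We write $u_B$ for the mean of $u$ on $B$, and $\|u\|=\|u\|_V$.
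The assumptions involve one constant $\Lambda\geq2$, and are required for all $a\in V$ and $R\geq1$.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} \textbf{Locality:} $w_{xy}=0$ if $\dist(x,y)>1$, and $\sum_yw_{xy}\leq\Lambda$ for all $x$.
\item\label{G2} \textbf{Volume doubling:} $\#B(a,2R)\leq\Lambda\,\#B(a,R)$.
\item\label{G3} \textbf{Poincar\'e inequality:} $\|u-u_{B(a,R)}\|_{B(a,R)}^2\leq\Lambda R^2\cD_{B(a,\Lambda R)}(u)$ for all $u$.
\end{enumerate}
The number of neighbours of a vertex is not restricted.
Lemma~\ref{lem:GeomDoubling} shows that geometric graphs belong to this class, with $L=\eps^2\Delta_n$.

\subsection{Main Results}\label{subsec:Results}

\subsubsection{Sparsification of Geometric Graphs}

\begin{theorem}[\textbf{Linear-Size Sparsifiers}]\label{thm:Geom}
Assume~\ref{A1}--\ref{A3} and let $p\in\N$.
There are $C,c,\eps_0>0$, depending only on $p,d,\rho,\eta$, such that for $\eps\leq\eps_0$ the following holds with probability at least $1-C\eps^{-d}e^{-cn\eps^d}$.
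For every $\delta\in(0,1]$ there is a reweighted subgraph with at most $Cn\min\{\delta^{-2},n\eps^d\}$ edges such that:
\begin{enumerate}[label=(\roman*)]
\item it is a $\delta$-sparsifier of every real order $s\in(0,2p]$;
\item for all $u$ and all integers $1\leq s\leq p$,
\[ \|(\tD^s-\Delta_n^s)u\|_\Ln\leq\delta\,\eps^{2(p-s)}\|\Delta_n^pu\|_\Ln; \]
\item the ordered eigenvalues of $\Delta_n$ and $\tD$ satisfy $|\widetilde\lambda_j-\lambda_j|\leq\delta\,\eps^{2(p-1)}\lambda_j^p$ for all $j$.
\end{enumerate}
On the same event, in any weighted graph on $\{x_i\}_{i=1}^n$ that satisfies~\eqref{eq:Sparsifier} for some $s\geq1$, every vertex has at least $c\min\{\delta^{-2},n\eps^d\}$ neighbours.
\end{theorem}

\begin{remark}
For any $\alpha>1$ the probability is at least $1-n^{-\alpha}$ once $\eps\geq C_\alpha(\log(n)/n)^{1/d}$.
So the theorem applies down to a constant multiple of the connectivity radius.
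With $\delta=1$, part~(iii) shows that $O(n)$ edges reproduce all eigenvalues of bounded size to any prescribed power of $\eps$.
\end{remark}

\begin{remark}\label{rem:BlackBox}
Let $L=\eps^2\Delta_n$, whose non-zero eigenvalues lie in $[c\eps^2,C]$.
A $\delta'$-sparsifier of order one satisfies
\[ \|(\tL-L)u\|\leq C\delta'\|L^{1/2}u\|\leq C\delta'\eps^{1-2p}\|L^pu\|. \]
To deduce~\eqref{eq:Sparsifier} for $s=2p$ in this way one takes $\delta'\sim\delta\eps^{s-1}$, and then~\cite{BSS} gives $O(n\eps^{-2(s-1)}\delta^{-2})$ edges.
We know of no better bound in the literature.
Theorem~\ref{thm:Geom} removes the power of $\eps$.
\end{remark}

\begin{remark}
The theorem bounds the average degree, not the maximal degree.
The constant $C$ comes from a compactness argument and is not explicit.
The construction starts from the full graph, and we make no claim about its running time.
\end{remark}

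\subsubsection{Sparsification of Doubling Graphs}

Without randomness or a continuum limit, the loss is at most an iterated logarithm.

\begin{theorem}[\textbf{Nearly Linear-Size Sparsifiers}]\label{thm:Doubling}
Assume~\ref{G1}--\ref{G3} and let $p\in\N$ and $\delta\in(0,1]$.
There is a reweighted subgraph with at most $Cn(\delta^{-2}+\log\log n)$ edges, where $C=C(p,\Lambda)$, whose Laplacian $\tL$ satisfies (i)--(iii) of Theorem~\ref{thm:Geom} with $L,\tL,1$ in place of $\Delta_n,\tD,\eps$.
\end{theorem}

This covers, for instance, densities that are only measurable and bounded between positive constants.
We do not know whether the term $\log\log n$ is necessary.
Some geometric assumption is, as the next example shows.

\begin{proposition}\label{prop:Obstruction}
Attach one pendant vertex to each vertex of the complete graph on $n/2$ vertices, and give all edges unit weight.
For $s\geq3$, every $1$-sparsifier of order $s$ of this graph has at least $cn^2$ edges, where $c>0$ is an absolute constant.
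\end{proposition}

\subsubsection{Error Estimates on the Sparse Graph}

Let $\widetilde u^*_{n,\tau}$ minimise~\eqref{eq:Energy} with $\tD$ in place of $\Delta_n$.
We assume that the $\xi_i$ are iid, centred, of finite variance and independent of the sample.
We write $\mathbb{E}_\xi$ for expectation with respect to the noise.

\begin{corollary}[\textbf{Risk}]\label{cor:Risk}
For the subgraph of Theorem~\ref{thm:Geom}, and for all $s\in(0,p]$, all $\tau>0$ and all $g$,
\[ e^{-\delta}\,\mathbb{E}_\xi\|u^*_{n,\tau}-g\|_\Ln^2\leq\mathbb{E}_\xi\|\widetilde u^*_{n,\tau}-g\|_\Ln^2\leq e^{\delta}\,\mathbb{E}_\xi\|u^*_{n,\tau}-g\|_\Ln^2. \]
\end{corollary}

\begin{remark}
If we take zero noise, divide by $\tau^2$ and let $\tau\to0$, these inequalities become~\eqref{eq:Sparsifier} at order $2s$.
So a sparsifier of order $2s$ is necessary for such a guarantee, even for ordinary Laplacian smoothing with $s=1$.
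\end{remark}

For smooth $\rho$, the continuum limit of $\Delta_n$ is $\Delta_\rho u=-\frac{\sigma_\eta}{\rho}\operatorname{div}(\rho^2\nabla u)$, with $\sigma_\eta=\int_{\R^d}\eta(|z|)z_1^2\dd z$.

\begin{corollary}[\textbf{Consistency}]\label{cor:Consistency}
Let $\rho\in\mathrm{C}^\infty(\Omega)$ and $s\in\N$.
The subgraph of Theorem~\ref{thm:Geom} with $p=s+1$ and $\delta=1$ has at most $Cn$ edges and satisfies, for all $u\in\mathrm{C}^{2s+1}(\Omega)$,
\[ \|(\tD^s-\Delta_\rho^s)u\|_\Ln\leq C\|(\Delta_n^s-\Delta_\rho^s)u\|_\Ln+C\eps\|u\|_{\mathrm{C}^{2s+1}(\Omega)}. \]
\end{corollary}

In particular, the $O(\eps)$ consistency estimate of~\cite[Section 2.2]{GMT}, proved there for graphs of polynomially large degree, holds on a subgraph of bounded average degree.

\subsection{Outline}

Section~\ref{sec:Growth} contains the analytic part of the paper, which bounds the growth of $u$ around a vertex by the growth of $Lu$.
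In Section~\ref{sec:Sparse} we construct the sparsifiers and prove the lower bounds.
The two corollaries are proved in Section~\ref{sec:Error}.

\section{Growth Estimates}\label{sec:Growth}

We measure the growth of a function around $a\in V$ by
\[ [u]_{a,\gamma}=\sup_{R\geq1}R^{-\gamma}\|u\|_{B(a,R)},\qquad\gamma>0. \]
We say that the graph has \emph{property $P(\beta,\gamma,K,A)$} if for every $a\in V$ there is a subspace $X\subset\R^V$ of codimension at most $K$ such that
\begin{equation}\label{eq:P}
[u]_{a,\gamma}\leq A\,[Lu]_{a,\beta}\qquad\text{for all }u\in X.
\end{equation}
The sparsifier will have $O(K+\delta^{-2})$ edges per vertex, so our aim is to make $K$ small.
We treat a single scale first, then doubling graphs, and then geometric graphs.

\subsection{Estimates at a Single Scale}\label{subsec:OneScale}

In this subsection we assume~\ref{G1}--\ref{G3}, and constants depend only on $\Lambda$.
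The graph is connected by~\ref{G3}, so $\operatorname{diam}V\leq n$.
By~\ref{G1} we have $\|L\|_\op\leq2\Lambda$.
Since $\cD_V(u)=2\langle Lu,u\rangle$, \ref{G3} also gives
\begin{equation}\label{eq:Gap}
\|u\|\leq2\Lambda R^2\|Lu\|\qquad\text{if }u_V=0\text{ and }R\geq\max\{1,\operatorname{diam}V\}.
\end{equation}

An \emph{$r$-net} of a set is a maximal subset whose points are at mutual distance greater than $r$.
The balls of radius $r$ around the net cover the set.
Let $D=\log_2\Lambda\geq1$.
For any $r$-net $\cN$, any $x\in V$ and $R\geq r\geq2$,
\begin{equation}\label{eq:Packing}
\#(\cN\cap B(x,R))\leq C(R/r)^D.
\end{equation}
Indeed, for $b\in\cN\cap B(x,R)$ the balls $B(b,r/2)$ are disjoint subsets of $B(x,2R)$.
As $B(x,2R)\subset B(b,3R)$, by~\ref{G2} each of them contains at least a fraction $c(r/R)^D$ of its points.

\begin{lemma}\label{lem:Cacc}
For all $a\in V$, $R\geq1$ and $u\in\R^V$,
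\[ \cD_{B(a,2R)}(u)\leq CR^{-2}\big(\|u\|_{B(a,4R)}^2+R^4\|Lu\|_{B(a,4R)}^2\big). \]
\end{lemma}

\begin{proof}
Let $\chi(x)=\min\{1,(3-\dist(a,x)/R)_+\}$.
Expanding the squares,
\[ \cD_V(\chi u)=2\langle Lu,\chi^2u\rangle+\sum_{x,y}w_{xy}u(x)u(y)(\chi(x)-\chi(y))^2. \]
The left-hand side is at least $\cD_{B(a,2R)}(u)$.
The first term on the right is at most $R^{-2}\|u\|^2_{B(a,4R)}+R^2\|Lu\|^2_{B(a,4R)}$.
An edge that contributes to the last sum lies in $B(a,4R)$ and has $|\chi(x)-\chi(y)|\leq1/R$.
So the sum is at most $\Lambda R^{-2}\|u\|^2_{B(a,4R)}$.
\end{proof}

For $0<\theta\leq1/\Lambda$ and $R\geq2/\theta$ we fix a $\theta R$-net of $B(a,R)$.
Let $\mathcal{B}(a,R,\theta)$ be the family of balls of radius $\theta R$ centred at its points.
By~\eqref{eq:Packing} it has at most $C\theta^{-D}$ members.

\begin{lemma}\label{lem:OneScale}
There is $C_0=C_0(\Lambda)$ such that, for all such $\theta,R$ and all $a,u$,
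\[ \|u\|_{B(a,R)}^2\leq C_0\theta^2\big(\|u\|_{B(a,4R)}^2+R^4\|Lu\|_{B(a,4R)}^2\big)+\sum_{B\in\mathcal{B}(a,R,\theta)}\#B\;u_B^2. \]
\end{lemma}

\begin{proof}
For $B=B(b,\theta R)$ in the family, \ref{G3} gives
\[ \|u\|_B^2\leq\Lambda\theta^2R^2\cD_{B(b,\Lambda\theta R)}(u)+\#B\,u_B^2. \]
The balls $B(b,\Lambda\theta R)$ lie in $B(a,2R)$.
By~\eqref{eq:Packing}, their overlap is bounded independently of $\theta$.
Sum over the family and apply Lemma~\ref{lem:Cacc}.
\end{proof}

\subsection{Growth on Doubling Graphs}

\begin{proposition}\label{prop:GrowthDoubling}
Assume~\ref{G1}--\ref{G3} and let $\beta>0$.
There are $\gamma,A,C$, depending only on $\beta$ and $\Lambda$, such that $P(\beta,\gamma,K,A)$ holds with $K=C(1+\log\log n)$.
\end{proposition}

Setting the means in Lemma~\ref{lem:OneScale} to zero at every scale would cost order $\log n$ conditions.
The next lemma lets us pass from $R$ to $R^2$ with a bounded number of conditions.

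\begin{lemma}\label{lem:Det}
Let $0\leq H_0\leq\dots\leq H_J$ be quadratic forms on a finite-dimensional space, $\alpha\in(0,1)$ and $K_0\in\N$.
Suppose that for each $j<J$ we have $H_j\leq\alpha H_{j+1}$ on some subspace of codimension at most $K_0$.
Then $H_0\leq\alpha^{3J/4}H_J$ on a subspace of codimension less than $4K_0$.
\end{lemma}

\begin{proof}
Otherwise $H_0-\alpha^{3J/4}H_J$ is positive definite on a subspace $Y$ of dimension $4K_0$.
We restrict all the forms to $Y$, where they are positive definite, and take determinants in a fixed basis.
This gives $\det H_0>\alpha^{3K_0J}\det H_J$.
On the other hand, the eigenvalues of $H_j$ relative to $H_{j+1}$ are at most $1$, and by the min-max principle at least $3K_0$ of them are at most $\alpha$.
Hence $\det H_j\leq\alpha^{3K_0}\det H_{j+1}$ for each $j$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:GrowthDoubling}]
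Fix $a$ and write $B_R=B(a,R)$.
Let $t=9+4\beta$ and $\zeta=\frac124^{-4t}$.
Choose $\theta\leq1/\Lambda$ with $C_0\theta^2\leq\zeta$, and let $R_0\geq2/\theta$ be a power of $4$.
By Lemma~\ref{lem:OneScale} there is $K_0=K_0(\beta,\Lambda)$ such that, for each $r\geq R_0$,
\begin{equation}\label{eq:Step}
\|u\|_{B_r}^2\leq\zeta\big(\|u\|_{B_{4r}}^2+r^4\|Lu\|_{B_{4r}}^2\big)
\end{equation}
on a subspace of codimension at most $K_0$.

Let $R=4^J\geq R_0$ and define the increasing sequence of forms
\[ H_j(u)=\|u\|_{B_{4^jR}}^2+\zeta^{-j}R^8\|Lu\|_{B_{R^2}}^2,\qquad0\leq j\leq J. \]
By~\eqref{eq:Step} with $r=4^jR$, the hypothesis of Lemma~\ref{lem:Det} holds with $\alpha=2\zeta$.
We have $\alpha^{3J/4}=R^{-3t}$, $\zeta^{-J}\leq R^{4t+1}$ and $\|Lu\|^2_{B_{R^2}}\leq R^{4\beta}[Lu]_{a,\beta}^2$.
So, on a subspace of codimension less than $4K_0$,
\[ \|u\|_{B_R}^2\leq R^{-3t}\|u\|_{B_{R^2}}^2+R^{2t}[Lu]_{a,\beta}^2. \]
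In terms of $m(R)=R^{-2t}\|u\|_{B_R}^2$, this implies
\begin{equation}\label{eq:Square}
m(R)\leq\tfrac12m(R^2)+[Lu]_{a,\beta}^2.
\end{equation}

Let $R_i=R_0^{2^i}$.
Define $X$ by $u_V=0$ together with the conditions that give~\eqref{eq:Square} at each $R_i<n$.
Its codimension is at most $C(1+\log\log n)$.
Let $u\in X$.
If $R_i\geq n$, then~\eqref{eq:Gap} gives $m(R_i)\leq4\Lambda^2[Lu]^2_{a,\beta}$.
By~\eqref{eq:Square} and downward induction, the same bound holds for all $i$.
For every $r\geq1$ some $R_i$ lies in $[r,R_0r^2]$, and so $\|u\|_{B_r}\leq2\Lambda R_0^tr^{2t}[Lu]_{a,\beta}$.
This is~\eqref{eq:P} with $\gamma=2t$.
\end{proof}

\subsection{Growth on Geometric Graphs}

We now assume~\ref{A1}--\ref{A3}, and constants may depend on $d,\rho,\eta$.
The sample points are almost surely distinct.
We set
\begin{equation}\label{eq:Rescale}
V=\{x_i\}_{i=1}^n,\qquad\dist(x,y)=\frac{|x-y|}{\eps},\qquad k=n\eps^d,\qquad w_{xy}=\frac2k\,\eta(\dist(x,y))\quad(x\neq y),
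\end{equation}
so that $L=\eps^2\Delta_n$.

Let $\eps\leq1$ and $0<\kappa\leq\kappa_0:=1/(32d)$.
Partition $\Omega$ into congruent cubes of side $1/\lceil1/(\kappa\eps)\rceil$, which we call \emph{small cubes}.
We say that the sample is \emph{$\kappa$-uniform} if $|\mu_n(Q)-\mu(Q)|\leq\kappa\mu(Q)$ for every small cube $Q$.
By the Chernoff bound and a union bound,
\begin{equation}\label{eq:Chernoff}
\mathbb{P}(\text{the sample is $\kappa$-uniform})\geq1-C_\kappa\eps^{-d}e^{-c_\kappa n\eps^d}.
\end{equation}
This is the only probabilistic estimate that we need.

\begin{proposition}\label{prop:GrowthGeom}
Let $\beta>0$.
There are $\gamma,K,A$ and $\kappa\in(0,\kappa_0]$, depending only on $\beta,d,\rho,\eta$, such that $P(\beta,\gamma,K,A)$ holds whenever $\eps\leq\kappa^2$ and the sample is $\kappa$-uniform.
\end{proposition}

We first check that Section~\ref{subsec:OneScale} applies.

\begin{lemma}\label{lem:GeomDoubling}
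A $\kappa$-uniform sample satisfies~\ref{G1}--\ref{G3}.
Every vertex $x$ has at most $Ck$ neighbours and satisfies $\sum_yw_{xy}\geq c$.
Moreover, for all $a\in V$ and $R\geq1$,
\begin{equation}\label{eq:LongEdges}
\frac1k\sum_{\substack{x,y\in B(a,R)\\ \dist(x,y)\leq3}}(u(x)-u(y))^2\leq C\,\cD_{B(a,R+5\Lambda)}(u).
\end{equation}
The constants $\Lambda,C,c$ depend only on $d$, $\eta$ and the upper and lower bounds of $\rho$.
\end{lemma}

\begin{proof}
Consider a ball in $\Omega$ of radius $r\eps$, with $r\geq1/(16\sqrt d)$.
Small cubes have diameter at most $r\eps/2$.
Those that meet the concentric ball of half the radius lie in our ball, and those that meet our ball lie in the concentric ball of twice the radius.
So the number of sample points in the ball is comparable to $k\min\{r,1/\eps\}^d$.
This gives~\ref{G1}, \ref{G2} and the bound on the number of neighbours.

Next, partition $\Omega$ into congruent cubic \emph{cells} of side $1/\lceil4\sqrt d/\eps\rceil$.
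By the above, each cell contains between $ck$ and $Ck$ sample points.
It contains at least two, since it contains two small cubes.
Distinct points in the same or in adjacent cells are within distance $\eps/2$, so they are joined with weight at least $1/k$.
This gives $\sum_yw_{xy}\geq c$.
By Jensen's inequality it also gives, for adjacent cells $E,E'$,
\[ \|u-u_E\|_E^2\leq C\cD_E(u),\qquad k\,(u_E-u_{E'})^2\leq C\cD_{E\cup E'}(u). \]
The ball $B(a,R)$ lies in a box $F$ of $m^d$ distinct cells, with $m\leq CR$, whose sample points lie in $B(a,CR)$.
Let $\bar u$ be the average of the numbers $u_E$ over the cells of $F$.
By the Poincar\'e inequality on the grid $\{1,\dots,m\}^d$,
\[ \|u-\bar u\|_F^2\leq\sum_E\|u-u_E\|_E^2+Ckm^2\sum_{E\sim E'}(u_E-u_{E'})^2\leq Cm^2\cD_F(u). \]
This proves~\ref{G3}.

Finally, take a $2$-net of $B(a,R)$.
Every pair in~\eqref{eq:LongEdges} lies in a ball $B=B(b,5)$ centred on the net, and
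\[ \sum_{x,y\in B}(u(x)-u(y))^2=2\,\#B\,\|u-u_B\|_B^2\leq Ck\,\cD_{B(b,5\Lambda)}(u). \]
Summing over $b$ and using~\eqref{eq:Packing} gives~\eqref{eq:LongEdges}.
\end{proof}

To prove the proposition we impose conditions only at the smallest and the largest scales.
In between, $L$ is close to a multiple of the Euclidean Laplacian, and no harmonic function has a half-integer growth rate.

\begin{proof}[Proof of Proposition~\ref{prop:GrowthGeom}]
Choose $q\in\N$ such that $\gamma:=q+\frac12+\frac d2\geq\beta+2$.
Since $[Lu]_{a,\gamma-2}\leq[Lu]_{a,\beta}$, we may assume $\beta=\gamma-2$.
Fix $\theta\leq1/\Lambda$ with $4C_0\theta^216^{2\gamma}\leq1$.

\emph{Step 1: the subspace.}
Let $\kappa\leq\min\{\kappa_0,\theta/2\}$, $\eps\leq\kappa^2$ and $\cR=\{4^j/\kappa:j=0,1,\dots\}$.
For $a\in V$, let $X$ consist of the functions $u$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_{x\in B(a,1/\kappa)}u(x)\psi(x-a)=0$ for every polynomial $\psi$ of degree at most $q$;
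\item $u_B=0$ for all $B\in\mathcal{B}(a,R,\theta)$ and all $R\in\cR\cap[\kappa/\eps,\sqrt d/\eps]$;
\item $u_V=0$.
\end{enumerate}
The ball in (a) has Euclidean radius at most $\kappa$, so $x-a$ is well defined in $\R^d$.
There are at most $C\log(1/\kappa)$ radii in (b).
So the codimension of $X$ is bounded independently of $n$ and $\eps$.

Let $M(u)=\max_{R\in\cR}R^{-\gamma}\|u\|_{B(a,R)}$, and note that $[u]_{a,\gamma}\leq(4/\kappa)^\gamma M(u)$.
It is enough to find one $\kappa$ such that
\[ \kappa M(u)\leq[Lu]_{a,\gamma-2} \]
for all $\eps\leq\kappa^2$, all $\kappa$-uniform samples, all $a$ and all $u\in X$.
Suppose that there is none.
Then there is a sequence of counterexamples with $\kappa\to0$.
We omit the index of the sequence and pass to subsequences freely.

\emph{Step 2: the extremal scale.}
Let $R\in\cR$ attain $M(u)$, and normalise $u$ so that $\|u\|^2_{B(a,R)}=kR^d$.
For all $r\geq1/(\kappa R)$, and in particular for all $r\geq1$,
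\begin{equation}\label{eq:Normalised}
\|u\|_{B(a,rR)}^2\leq(4r)^{2\gamma}kR^d,\qquad R^4\|Lu\|_{B(a,rR)}^2\leq\kappa^2r^{2\gamma-4}kR^d.
\end{equation}
We insert these bounds, with $r=4$, into Lemma~\ref{lem:OneScale}.
By the choice of $\theta$,
\begin{equation}\label{eq:Means}
\sum_{B\in\mathcal{B}(a,R,\theta)}\#B\;u_B^2\geq\tfrac12kR^d.
\end{equation}
So (b) excludes $\kappa/\eps\leq R\leq\sqrt d/\eps$.
If $R>\sqrt d/\eps$, then $B(a,R)=V$, and (c), \eqref{eq:Gap} and~\eqref{eq:Normalised} give $1\leq2\Lambda\kappa$, which is eventually false.
Hence $1/\kappa\leq R<\kappa/\eps$, and therefore
\[ \ell:=1/R\to0,\qquad\eps R\to0. \]

\emph{Step 3: the blow-up limit.}
We may assume that $a\to a_\infty$ in $\Omega$, and we set $\rho_0=\rho(a_\infty)$.
We use the coordinates $z=(x-a)/(\eps R)$, which eventually cover any bounded subset of $\R^d$.
Let $z_i$ be the rescaled sample points and $\nu=(kR^d)^{-1}\sum_i\delta_{z_i}$.

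As in~\cite{GS}, we compare sums with integrals through a transport map.
Divide each rescaled small cube $Q$ into parts of equal volume, one for each sample point in $Q$, and let $T$ send each part to its point.
Set $f=\nu(Q)/|Q|$ on $Q$.
Then $T$ pushes $f\dd z$ forward to $\nu$, and $|Tz-z|\leq\sqrt d\kappa\ell$.
By $\kappa$-uniformity and the continuity of $\rho$, we have $f\to\rho_0$ locally uniformly.

By~\eqref{eq:Normalised}, $U=u\circ T$ is bounded in $\mathrm{L}^2_{\mathrm{loc}}(\R^d)$, so we may assume that $U\rightharpoonup v$ there.
Weak lower semicontinuity gives
\begin{equation}\label{eq:LimitGrowth}
\rho_0\int_{|z|<r}v^2\dd z\leq(8r)^{d+2q+1}
\end{equation}
for all $r\geq1$, and for all $r>0$ if $\kappa R\to\infty$.
Suppose that $\psi$ is continuous, and that $B$ is a sequence of balls of fixed radius converging to a ball $B_\infty$.
Then $((\mathbf{1}_B\psi)\circ T)f\to\rho_0\mathbf{1}_{B_\infty}\psi$ in $\mathrm{L}^2$, and so
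\begin{equation}\label{eq:Moments}
\int_B\psi u\dd\nu\to\rho_0\int_{B_\infty}\psi v\dd z.
\end{equation}

\emph{Step 4: $v$ is harmonic.}
Let $\varphi\in\mathrm{C}_c^\infty(\R^d)$ and $I=\int\varphi\,R^2Lu\dd\nu$.
By~\eqref{eq:Normalised} and the Cauchy--Schwarz inequality, $I\to0$.
Symmetrising and then changing variables,
\begin{align*}
I&=\ell^{-d-2}\iint\eta\Big(\frac{|z-z'|}{\ell}\Big)(u(z)-u(z'))(\varphi(z)-\varphi(z'))\dd\nu(z)\dd\nu(z')\\
&=\iint\frac{U(z)-U(z+\ell h)}{\ell}\,\Psi(z,h)\dd z\dd h,
\end{align*}
where
\[ \Psi(z,h)=\eta\Big(\frac{|Tz-T(z+\ell h)|}{\ell}\Big)\frac{\varphi(Tz)-\varphi(T(z+\ell h))}{\ell}f(z)f(z+\ell h). \]
We compare $\Psi$ with
\[ \Psi_0(z,h)=\rho_0^2\,\eta(|h|)\frac{\varphi(z)-\varphi(z+\ell h)}{\ell}. \]
Both functions are uniformly bounded and supported in a fixed set $\Sigma=\{|z|\leq r,\ |h|\leq2\}$, with $r\geq1$.
Since $|Tz-z|/\ell\to0$ uniformly, $\Psi-\Psi_0\to0$ whenever $\eta$ is continuous at $|h|$.
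As $\eta$ is monotone, this holds almost everywhere, and hence in $\mathrm{L}^2(\Sigma)$.

On $\Sigma$ we have $|Tz-T(z+\ell h)|\leq3\ell$.
So~\eqref{eq:LongEdges}, Lemma~\ref{lem:Cacc} and~\eqref{eq:Normalised} give, eventually,
\[ \iint_\Sigma\Big|\frac{U(z)-U(z+\ell h)}{\ell}\Big|^2\dd z\dd h\leq\frac{CR^2}{kR^d}\,\cD_{B(a,2rR)}(u)\leq C_r. \]
We may therefore replace $\Psi$ by $\Psi_0$.
Moving the difference from $U$ to $\varphi$,
\[ I=\rho_0^2\int U(z)\int\eta(|h|)\frac{2\varphi(z)-\varphi(z+\ell h)-\varphi(z-\ell h)}{\ell^2}\dd h\dd z+o(1). \]
The inner integral converges uniformly to $-\sigma_\eta\Delta\varphi(z)$, where $\Delta$ is the Euclidean Laplacian.
Hence $\int v\Delta\varphi\dd z=0$, and $v$ is harmonic by Weyl's lemma.

\emph{Step 5: $v$ vanishes.}
By~\eqref{eq:LimitGrowth} and the mean value property, $|v(z)|\leq C(1+|z|)^{q+1/2}$.
So $v$ is a polynomial of degree at most $q$, by Liouville's theorem.
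We may assume that $\kappa R\in\{1,4,16,\dots\}$ is either constant or tends to infinity.

In the first case, (a) and~\eqref{eq:Moments} with $\psi=v$ give $\int_{|z|<1/(\kappa R)}v^2\dd z=0$.
In the second case~\eqref{eq:LimitGrowth} holds as $r\to0$, whereas a non-zero polynomial of degree at most $q$ has $\int_{|z|<r}v^2\dd z\geq cr^{d+2q}$ for small $r$.
So $v=0$ in both cases.

In the new coordinates, \eqref{eq:Means} reads
\[ \sum_B\frac{1}{\nu(B)}\Big(\int_Bu\dd\nu\Big)^2\geq\frac12. \]
The sum is over a bounded number of balls of radius $\theta$, with centres in the unit ball.
We may assume that their number is constant and that their centres converge.
Then $\nu(B)$ is bounded below, and each integral tends to zero by~\eqref{eq:Moments}.
This contradiction completes the proof.
\end{proof}

\section{Sparsification}\label{sec:Sparse}

\subsection{Upper Bounds}

Both upper bounds follow from the next proposition.
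Recall that $D=\log_2\Lambda$.

\begin{proposition}\label{prop:Sparse}
Assume~\ref{G1}--\ref{G3} and let $p\in\N$.
Suppose that $P(\gamma_{j-1},\gamma_j,K,A)$ holds for $j=1,\dots,p$, where $\gamma_0=D$.
Then for every $\delta\in(0,1]$ there is a reweighted subgraph with at most $Cn(K+\delta^{-2})$ edges that satisfies (i)--(iii) of Theorem~\ref{thm:Geom} with $L,\tL,1$ in place of $\Delta_n,\tD,\eps$.
The constant $C$ depends only on $p,\Lambda,A,\gamma_p$.
\end{proposition}

We need two lemmas.
The first is the local approximation theorem described in the introduction.

\begin{lemma}\label{lem:Local}
Under the assumptions of Proposition~\ref{prop:Sparse}, let $\cN$ be a $2$-net of $V$.
There are subspaces $S_a\subset\R^V$, $a\in\cN$, of dimension at most $pK+1$, such that
\[ \sum_{a\in\cN}\min_{\phi\in S_a}\|u-\phi\|_{B(a,3)}^2\leq C\|L^pu\|^2\qquad\text{for all }u\in\R^V. \]
Here $C$ depends only on $p,\Lambda,A,\gamma_p$.
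\end{lemma}

\begin{proof}
Fix $a$, and let $X_j$ be the subspace given by $P(\gamma_{j-1},\gamma_j,K,A)$.
The space
\[ Y_a=\{u:\ u_V=0\text{ and }L^{p-j}u\in X_j\text{ for }j=1,\dots,p\} \]
has codimension at most $pK+1$.
For $u\in Y_a$, applying~\eqref{eq:P} $p$ times gives $[u]_{a,\gamma_p}\leq A^p[L^pu]_{a,D}$.
Therefore
\begin{equation}\label{eq:Weighted}
\|u\|_{B(a,3)}^2\leq C\,\mathcal{Q}_a(u),\qquad\mathcal{Q}_a(u):=\sum_{x\in V}\frac{|L^pu(x)|^2}{\max\{1,\dist(a,x)\}^{2D}}.
\end{equation}

The quadratic form $\mathcal{Q}_a$ vanishes only on constants, so it is positive definite on $Y_a$.
Let $\pi_a:\R^V\to Y_a$ be the $\mathcal{Q}_a$-orthogonal projection, and let $S_a=\ker\pi_a$.
Then $\dim S_a\leq pK+1$.
For any $u\in\R^V$ we have $u-\pi_au\in S_a$, and~\eqref{eq:Weighted} gives
\[ \|\pi_au\|_{B(a,3)}^2\leq C\mathcal{Q}_a(\pi_au)\leq C\mathcal{Q}_a(u). \]
It remains to sum over $a$.
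By~\eqref{eq:Packing}, for each $x\in V$,
\[ \sum_{a\in\cN}\max\{1,\dist(a,x)\}^{-2D}\leq C\sum_{j\geq0}2^{jD}2^{-2jD}\leq C.\qedhere \]
\end{proof}

The second lemma is a known form of spectral sparsification with linear constraints~\cite{JRT,LWZ}.
To make the dependence on the number of constraints explicit, we derive it from the following partial colouring theorem, which goes back to~\cite{RR}.

\begin{theorem}[{\cite[Theorem 1.1]{LWZ}}]\label{thm:LWZ}
There are absolute constants $c_0\in(0,1)$ and $m_0$ with the following property.
Let $m\geq m_0$, let $A_1,\dots,A_m$ be positive semi-definite $n\times n$ matrices with $\sum_eA_e\preceq I$, and let $\mathcal{H}\subset\R^m$ be a subspace of dimension at least $4m/5$.
Then there is $y\in[-1,1]^m\cap\mathcal{H}$, with at least $c_0m$ coordinates equal to $\pm1$, such that $\|\sum_ey_eA_e\|_\op\leq16\sqrt{n/m}$.
\end{theorem}

\begin{lemma}\label{lem:Constrained}
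Consider a weighted graph on $n$ vertices, $N$ linear functionals on the space of $n\times n$ matrices, and $\delta'\in(0,1]$.
There is a $\delta'$-sparsifier of order one, with at most $5N+Cn/\delta'^2$ edges, such that all $N$ functionals vanish on $\tL-L$.
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Starting from $L$, we repeat the following step while the current graph has $m>5N+Cn/\delta'^2$ edges.
Write its Laplacian as $L'=\sum_ew_eb_eb_e^\top$, where $b_e$ is the signed incidence vector of the edge $e$.
Let $A_e=w_eL'^{-1/2}b_eb_e^\top L'^{-1/2}$, where the inverse is taken on the range of $L'$.
Let $\mathcal{H}$ consist of those $y$ for which the functionals vanish on $\sum_ey_ew_eb_eb_e^\top$.

Take $y$ from Theorem~\ref{thm:LWZ}.
After a change of sign, at least $c_0m/2$ of its coordinates equal $-1$.
Replace $w_e$ by $(1+y_e)w_e$.
This leaves at most $(1-c_0/2)m$ edges and preserves the values of the functionals.
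The new Laplacian lies between $(1-16\sqrt{n/m})L'$ and $(1+16\sqrt{n/m})L'$.
Since $m$ decreases geometrically, the sum of the errors $16\sqrt{n/m}$ over all steps is at most $\delta'/2$ when $C$ is large.
The claim follows, as $e^{-2t}\leq1-t$ and $1+t\leq e^{2t}$ for $0\leq t\leq\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Sparse}]
Take $\cN$ and $S_a$ from Lemma~\ref{lem:Local}, and partition $V$ into sets $V_a\subset B(a,2)$, $a\in\cN$.
Let $Z=\tL-L$.
We apply Lemma~\ref{lem:Constrained} with the constraints
\begin{equation}\label{eq:Exact}
Z\phi(x)=0\qquad\text{for all }a\in\cN,\ x\in V_a,\ \phi\in S_a,
\end{equation}
which amount to at most $n(pK+1)$ linear conditions.
We obtain a subgraph with at most $5n(pK+1)+Cn/\delta'^2$ edges and $\|Z\|_\op\leq4\Lambda\delta'$.

Given $u$, let $\phi_a\in S_a$ attain the minimum in Lemma~\ref{lem:Local}.
For $x\in V_a$, the row of $Z$ indexed by $x$ is supported in $B(a,3)$.
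So~\eqref{eq:Exact} gives $Zu=Z(\mathbf{1}_{B(a,3)}(u-\phi_a))$ on $V_a$.
Hence
\begin{equation}\label{eq:Key}
\|Zu\|^2\leq\|Z\|_\op^2\sum_{a\in\cN}\|u-\phi_a\|_{B(a,3)}^2\leq C_1^2\delta'^2\|L^pu\|^2.
\end{equation}
We take $\delta'=c\delta$, with $c$ sufficiently small in terms of $p,\Lambda,A,\gamma_p$.

For an integer $1\leq s\leq p$ we have $\tL^s-L^s=\sum_{j=0}^{s-1}\tL^{s-1-j}ZL^j$.
The operators $L$ and $\tL$ have norm at most $6\Lambda$.
So~\eqref{eq:Key} gives
\[ \|(\tL^s-L^s)u\|\leq C\delta'\|L^pu\|\leq\tfrac\delta4\|L^pu\|, \]
which proves (ii).
The case $s=p$ gives $(1-\frac\delta4)\|L^pu\|\leq\|\tL^pu\|\leq(1+\frac\delta4)\|L^pu\|$.
Squaring proves (i) at order $2p$, and the lower orders follow from the L\"owner--Heinz inequality.

Finally, \eqref{eq:Key} says that $Z^2\preceq(C_1\delta'L^p)^2$.
Taking square roots gives $|Z|\preceq C_1\delta'L^p$, and so
\[ L-C_1\delta'L^p\preceq\tL\preceq L+C_1\delta'L^p. \]
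For small $c$, both functions $t\mapsto t\pm C_1\delta't^p$ are increasing on $[0,2\Lambda]$.
Part (iii) now follows from the min-max principle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Doubling}]
Starting from $\gamma_0=D$, apply Proposition~\ref{prop:GrowthDoubling} with $\beta=\gamma_{j-1}$ to obtain $\gamma_j$, for $j=1,\dots,p$.
Then use Proposition~\ref{prop:Sparse} with the largest of the resulting values of $K$ and $A$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:Geom}]
We use the notation~\eqref{eq:Rescale} and the constant $\Lambda$ from Lemma~\ref{lem:GeomDoubling}.
Apply Proposition~\ref{prop:GrowthGeom} $p$ times in the same way, which gives parameters $\kappa_1,\dots,\kappa_p$.
Let $\eps_0=\min_j\kappa_j^2$.
By~\eqref{eq:Chernoff}, with the stated probability the sample is $\kappa_j$-uniform for every $j$.
Proposition~\ref{prop:Sparse} then gives a subgraph with at most $Cn/\delta^2$ edges, and (i)--(iii) follow on substituting $L=\eps^2\Delta_n$.
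If $\delta^{-2}>k$ we take instead the full graph, which has at most $Cnk$ edges.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:Geom}]
Let $\widetilde w$ and $\tL$ be the weights and the Laplacian of the given graph, scaled as in~\eqref{eq:Rescale}.
By the L\"owner--Heinz inequality, $e^{-\delta}L\preceq\tL\preceq e^\delta L$.
Fix a vertex $x$.
Comparing diagonal entries and using Lemma~\ref{lem:GeomDoubling}, we have $\sum_y\widetilde w_{xy}\geq c$.
Since $\|\tL-L\|_\op\leq4\Lambda\delta$ and $w_{xy}\leq2\eta(0)/k$,
\[ \sum_y\widetilde w_{xy}^2\leq2\|\tL-L\|_\op^2+2\sum_yw_{xy}^2\leq C(\delta^2+k^{-1}). \]
By the Cauchy--Schwarz inequality, at least $c/(\delta^2+k^{-1})$ of the weights $\widetilde w_{xy}$ are non-zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Obstruction}]
Let $m=n/2$.
A sparsifier has at least one edge, so we may assume that $m$ is large.
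We write vectors and matrices in blocks, with the complete graph first and the pendant vertices second.
Let $\Pi$ be the orthogonal projection onto the vectors of mean zero in $\R^m$.

If $\phi=\Pi\phi$, then $L$ acts on the span of $(\phi,0)$ and $(0,\phi)$ by the matrix $\big(\begin{smallmatrix}m+1&-1\\-1&1\end{smallmatrix}\big)$.
Its smaller eigenvalue $\lambda$ lies in $(0,1)$.
So $u=(t\phi,\phi)$ satisfies $Lu=\lambda u$, where $1/t=m+1-\lambda$.
A $1$-sparsifier of order $s\geq3$ is also one of orders $1$ and $3$.
Writing $(\tL u)_1$ for the first block of $\tL u$, we therefore have
\[ m\|\Pi(\tL u)_1\|^2\leq\langle L\tL u,\tL u\rangle\leq e\langle\tL^3u,u\rangle\leq e^2\langle L^3u,u\rangle\leq2e^2\|\phi\|^2. \]
Let $F=\tL_{11}+t^{-1}\tL_{12}$, so that $(\tL u)_1=tF\phi$.
The last display gives $\|\Pi F\Pi\|_\op\leq C\sqrt m$.

The block $\tL_{12}$ is diagonal, with entries at most $e$ in absolute value, and $\|\tL\|_\op\leq Cm$.
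So $F-\Pi F\Pi$ has norm at most $Cm$, and it has rank at most two.
It follows that $\sum_{i,j}F_{ij}^2\leq Cm^2$.
The off-diagonal entries of $-F$ are the new weights on the complete graph.
Their sum is $\operatorname{tr}\tL_{11}-\operatorname{tr}\tL_{22}\geq m^2/e-em$.
By the Cauchy--Schwarz inequality, at least $cm^2$ of them are non-zero.
\end{proof}

\section{Error Estimates}\label{sec:Error}

\begin{proof}[Proof of Corollary~\ref{cor:Risk}]
We have $u^*_{n,\tau}=(I+\tau\Delta_n^s)^{-1}y$.
Both estimators reproduce constants, so we may assume that $g$ has mean zero on the sample.
Both Laplacians are invertible on the space of such functions.
With $\sigma^2$ the variance of the noise,
\[ \mathbb{E}_\xi\|u^*_{n,\tau}-g\|_\Ln^2=\big\langle(I+2\tau^{-1}\Delta_n^{-s}+\tau^{-2}\Delta_n^{-2s})^{-1}g,g\big\rangle_\Ln+\frac{\sigma^2}{n}\sum_{j=1}^n\frac{1}{1+2\tau\lambda_j^s+\tau^2\lambda_j^{2s}}. \]
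The subgraph does not depend on the labels, so the same formula holds for $\widetilde u^*_{n,\tau}$ and $\tD$.
We use~\eqref{eq:Sparsifier} at the orders $s$ and $2s$.
Since inversion reverses the order of positive definite matrices, the first term changes by a factor in $[e^{-\delta},e^\delta]$.
By the min-max principle, so do $\lambda_j^s$ and $\lambda_j^{2s}$, and hence so does the second term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Consistency}]
Let $L=\eps^2\Delta_n$ and $v=\Delta_\rho^su\in\mathrm{C}^1(\Omega)$.
By Theorem~\ref{thm:Geom}(ii),
\[ \|(\tD^s-\Delta_n^s)u\|_\Ln\leq\|L\Delta_n^su\|_\Ln\leq2\Lambda\|(\Delta_n^s-\Delta_\rho^s)u\|_\Ln+\|Lv\|_\Ln. \]
By~\ref{G1}, $|Lv|\leq\Lambda\eps\operatorname{Lip}(v)\leq C\eps\|u\|_{\mathrm{C}^{2s+1}(\Omega)}$ at every vertex.
The triangle inequality completes the proof.
\end{proof}

\end{document}
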